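# On random impedance chains with a loop: level repulsion and hot spots of the resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local statistics of the resonances of a random impedance chain of length $N$ in which each site has $b$ neighbours, for fixed $b$ and $N\to\infty$. The bond variables are independent with a smooth, exponentially decaying density, and we work at any frequency where the density of resonances is positive. In an open chain the modes are exponentially localised and the resonances are Poissonian. When the chain is closed into a ring, the resonances repel each other, with the exponent of the orthogonal ensemble. Each mode splits into infinitely many hot spots. After one spot is removed by a size-biased choice, their intensities follow a universal Poisson–Dirichlet law. For chains joined along a finite connected graph we find the pair correlation at zero separation exactly. The statistics is Poissonian if and only if the graph is a tree.

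---

Disordered wires are among the best understood random systems. Their eigenfunctions are exponentially localised, distant parts of a long sample contribute almost independently to the spectrum, and the levels form a Poisson process [1,2]. For the same reason, it does not matter whether the ends of the wire are free or joined.

Networks of inductors and capacitors pose a spectral problem of similar appearance [3–5]. Stäring, Mehlig, Fyodorov and Luck [6] computed the resonances of long periodic chains in which each site has $b$ neighbours. For large $b$ they found the density of a banded random matrix with vanishing row sums. This density does not feel the periodic boundary conditions. We ask whether the individual resonances do.

They do, however long the chain. The few bonds that close the ring change the level statistics and the shape of the modes, because Kirchhoff's voltage law around the loop couples all localised modes to one circulating current. We first derive the resulting limit for the ring, and then treat networks with several loops.

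*Formulation of the problem.* An open chain of length $N$ has sites $0,\dots,N$, and a ring has sites $\mathbb Z/N\mathbb Z$. In both, a bond $e=(x,y)$ joins any two sites at distance at most $r=b/2$, where $r\ge1$ is a fixed integer. A resonance is a value of $E$ for which the Kirchhoff equations
$$\sum_y (J_{xy}-E)(V_y-V_x)=0 \tag{1}$$
have a non-constant solution. For $J_e=\pm1$ this is the binary network of Ref. [6], with $\lambda=(1+E)/2$. We take the $J_e$ independent, with a common $C^1$ density satisfying
$$\rho(t)+|\rho'(t)|\le Ce^{-c|t|}. \tag{2}$$
This includes the Gaussian law, and the binary law broadened by an arbitrarily narrow Gaussian. The binary law itself is not covered. Constants may depend on $b$, on $\rho$ and on a compact range of $E$, but not on the length.

The *profile* of a mode is the probability distribution $\mu(e)\propto(V_y-V_x)^2$. We view it as a measure on $[0,1]$ by placing the bond $(x,x+k)$ at $x/N$.

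Fyodorov found Wigner–Dyson correlations for the fully connected network [4], and related networks of large finite connectivity to the $\sigma$-model of Anderson localisation [5]. For narrow band matrices with independent entries, Poisson statistics is proved in Ref. [2].

The limit found below is instead of the type introduced by Šeba and analysed by Bogomolny, Gerland and Schmit [7]. The closest rigorous work is that of Aizenman, Shamis and Warzel [8], who obtained it for a diagonal random matrix plus a mean-field term of rank one. Modes with several peaks are also known for emitters coupled to a cavity, analytically without hopping and numerically with it [9]. In these models the long-range coupling is part of the Hamiltonian, whereas (1) is local. For $b=2$ the ring reduces to $\sum_e(J_e-E)^{-1}=0$, which is essentially the setting of Ref. [8]. For $b\ge4$ the poles are dependent, and their weights are random and need not be bounded below.

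We shall see that the mean density of resonances per site tends to a continuous function $d(E)$, positive everywhere if $\rho$ is. Fix $E_0$ with $d_0=d(E_0)>0$, and unfold the resonances by $s=Nd_0(E-E_0)$.

The limit involves a probability law $\nu$ on $(0,\infty)$ with finite moments and a real number $\alpha$, both constructed below. Let $\Pi=\{(\xi_j,w_j,\theta_j)\}$ be a Poisson process on $\mathbb R\times(0,\infty)\times[0,1]$ with intensity $d\xi\,\nu(dw)\,d\theta$. For an interval $\Lambda\subset[0,1]$ put
$$F_\Lambda(\zeta)=\alpha|\Lambda|+\lim_{R\to\infty}\sum_{|\xi_j|\le R,\ \theta_j\in\Lambda}\frac{w_j}{\xi_j-\zeta},\qquad F=F_{[0,1]} . \tag{3}$$
Let $\mathcal R$ be the zero set of $F$. It has exactly one point between any two consecutive poles. Under assumption (2), and as $N\to\infty$ with $b$ fixed, we prove the following.

**Theorem 1.** *(a) The unfolded resonances of the open chain converge in law to a Poisson process of unit intensity. The modes are exponentially localised: for intervals $I$ in a compact set,*
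$$\mathbb E\sum_{E_j\in I}\sum_{e,f}\mu_j(e)\mu_j(f)\,e^{c\,\mathrm{dist}(e,f)}\le CN|I|. \tag{4}$$
*(b) The unfolded resonances of the ring converge in law to $\mathcal R$. This process is stationary with unit intensity, and for every $\gamma>0$ and $0<\epsilon\le1$,*
$$c\,\epsilon^3\le \mathbb P\big(\#(\mathcal R\cap[0,\epsilon])\ge2\big)\le C_\gamma\,\epsilon^{3-\gamma}. \tag{5}$$

The exponent in (5) is $2$ for a Poisson process and $3$ for the Gaussian orthogonal ensemble.

**Theorem 2.** *On the ring, the resonances and their profiles converge jointly in law, the profiles in the weak topology. The limiting profile at $s\in\mathcal R$ is*
$$\sum_j p_j(s)\,\delta_{\theta_j},\qquad p_j(s)=\frac{w_j}{(\xi_j-s)^2F'(s)} . \tag{6}$$
*Take a typical point of $\mathcal R$, in the sense of the Palm distribution, and remove one atom of its profile, chosen with probability $p_j$. The remaining masses, renormalised, have the Poisson–Dirichlet law $\mathrm{PD}(\frac12,0)$ and sit at independent uniform positions, whatever $b$, $\rho$ and $E_0$.*

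Here $\mathrm{PD}(\frac12,0)$ is the law of the ranked points of a Poisson process of intensity proportional to $t^{-3/2}dt$, divided by their sum [10]. In particular, the $k$th brightest spot carries a share of order $k^{-2}$.

Now let $\Gamma$ be a fixed finite connected multigraph. Replace each edge $a$ by an independent open chain of length $N_a$, where $\sum_a N_a=N$ and $N_a/N\to\ell_a>0$. Identify the end sites that meet at a vertex. Edges on no cycle are called bridges. The other edges fall into *blocks* $\Gamma_k$, two edges being in the same block if they lie on a common simple cycle.

**Theorem 3.** *The unfolded resonances of this network converge in law to a stationary process of unit intensity. Its number $n_\epsilon$ of points in $[0,\epsilon]$ satisfies*
$$\lim_{\epsilon\to0}\frac{\mathbb E\,n_\epsilon(n_\epsilon-1)}{\epsilon^2}=1-\sum_k\Big(\sum_{a\in\Gamma_k}\ell_a\Big)^2 . \tag{7}$$
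*The limit is a Poisson process if and only if $\Gamma$ is a tree.*

*Method.* Call the bond $(x,x+1)$ the *link* $x$, write $\omega_x=J_{x,x+1}$, and use the voltage drops $u_x=V_{x+1}-V_x$ as variables. The drop across a bond $e$ is $\chi_e\cdot u$, where $\chi_e$ is the indicator of the links spanned by $e$. Dot products are bilinear. Define
$$A(z)=\sum_e(J_e-z)\chi_e\chi_e^T,\qquad B=\sum_e\chi_e\chi_e^T,\qquad G(z)=A(z)^{-1}.$$
Then $A_{xy}=0$ at distances $|x-y|\ge r$, and $1\le B\le S:=\sum_{k\le r}k^2$.

Let $E_j,\psi_j$ solve $A(E_j)\psi_j=0$, with $\psi_i\cdot B\psi_j=\delta_{ij}$. With $\mathbf 1$ the vector of ones, set
$$Z(z)=\mathbf 1\cdot G(z)\mathbf 1=\sum_j\frac{w_j}{E_j-z},\qquad w_j=(\mathbf 1\cdot\psi_j)^2 . \tag{8}$$

Equation (1) says that $u\cdot A(E)u$ is stationary. On the open chain $u$ is free, so the resonances are the $E_j$. On the ring $u$ must satisfy $\mathbf 1\cdot u=0$, and (1) says that $A(E)u$ is a multiple of $\mathbf 1$. We show below that almost surely the $E_j$ are distinct and all $w_j>0$. The resonances of the ring are therefore the *zeros* of $Z$, with modes $u=G(E)\mathbf 1$.

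We need the joint statistics of the $E_j$ and $w_j$. The next estimates hold for open chains and for sufficiently long rings, of length $n$.

**Lemma 1.** *For $z$ in a complex neighbourhood of any compact real set, $\mathbb E|G_{xy}(z)|^{1/2}\le Ce^{-c|x-y|}$.*

*Proof.* We use the fractional moment method [11], with rare barriers supplying the small parameter, in the spirit of Ref. [12].

Let $G^U$ be the inverse of the principal submatrix of $A(z)$ on a set $U$ of links. The variable $\omega_x$ enters only $A_{xx}$, so $1/G^U_{xx}-\omega_x$ does not depend on it. For $x\neq y$ we have $(G^U_{xy})^2=G^U_{xx}(G^U_{yy}-G^{U\setminus x}_{yy})$, so $|G^U_{xy}|$ is at most the sum of the moduli of these three diagonal entries. Averaging over $\omega_x,\omega_y$ alone therefore gives
$$\mathbb E_{\omega_x,\omega_y}|G^U_{xy}|^{1/2}\le C. \tag{9}$$

Given a real $E$, choose a compact interval $K$ of positive probability at a distance $2\delta>0$ from $E$, and let $|z-E|\le\delta$. Let $U$ be an interval of links (on the ring, about half of it at most), and let $x<y$ lie in $U$. Between $x$ and $y$ place as many *cells* as possible, separated by $r$ links from each other and from $x,y$. A cell is a barrier $U_0$ of $L$ links followed by a buffer of $r$ links.

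Call a cell good if $J_e\in K$ for every bond spanning one of its links, the links of the buffer themselves excepted. Cells are good independently, with a fixed positive probability. Let $\mathbb E'$ be the average over the $\omega$'s outside the barriers.

In a good cell the submatrix $A_0$ on $U_0$ satisfies $\pm\mathrm{Re}\,A_0\ge\delta$ for one choice of sign, and $\|A_0\|\le C_1$. Hence $\|1\mp\delta C_1^{-2}A_0\|^2\le1-\delta^2/C_1^2$. The Neumann series gives $|G^{U_0}_{x'y'}|\le Ce^{-c|x'-y'|}$, with constants independent of $L$.

Let $U_1$ be the part of $U$ from this barrier onwards, and $U_2$ the part beyond its buffer. Three resolvent identities give
$$G^U_{xy}=-\sum G^U_{xx_1}A_{x_1x_2}\,G^{U_0}_{x_2x_3}A_{x_3x_4}\,G^{U_1}_{x_4x_5}A_{x_5x_6}\,G^{U_2}_{x_6y}.$$
The pairs $(x_1,x_2)$, $(x_3,x_4)$, $(x_5,x_6)$ straddle the start of the barrier, its end, and the end of the buffer. The three entries of $A$ are bounded because the cell is good.

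Apply (9) first to $\omega_x,\omega_{x_1}$, which occur only in the first factor. Then apply it to the buffer variables $\omega_{x_4},\omega_{x_5}$. This yields
$$\mathbb E'|G^U_{xy}|^{1/2}\le Ce^{-cL}\max_{x_6}\mathbb E'|G^{U_2}_{x_6y}|^{1/2}.$$
Fix $L$ so that the prefactor is at most $\frac12$. Iteration bounds the left side by $C2^{-k}$, where $k$ is the number of good cells. Averaging proves the lemma for open chains.

On the ring let $U$ be the arc of radius $|x-y|/2$ about $y$. Then $G_{xy}=-\sum G_{xx_1}A_{x_1x_2}G^U_{x_2y}$, with $x_1\notin U$ and $x_2\in U$. Use (9), the conditional bound just proved, and the Cauchy–Schwarz inequality for $A_{x_1x_2}$. ∎

Let $\mathcal N(I)$ count the $E_j$ in an interval $I$. The Wegner and Minami estimates take the form
$$\mathbb E\,\mathcal N(I)\le Cn|I|,\qquad \mathbb E\,\mathcal N(I)\big(\mathcal N(I')-1\big)\le Cn^2|I||I'|\quad(I\subset I'). \tag{10}$$
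We recall the argument of Ref. [13]. Each $J_e$ is a perturbation of rank one, so $\int dJ_e\sum_{E_j\in I}(\chi_e\cdot\psi_j)^2\le|I|$. Since $\sum_e(\chi_e\cdot\psi_j)^2=1$, summing over $e$ gives the first bound. For the second, bound $\mathcal N(I')-1$ in the $e$th term by the count obtained when $J_e$ is replaced by an independent copy. It follows from (10) that the $E_j$ are almost surely distinct.

*Weights of the modes.* Put $g_e=\chi_e\cdot G(E)\chi_e$. The number $E$ becomes an eigenvalue when $J_e$ is changed to $J_e^*=J_e-1/g_e$. The eigenvector is then $\psi^e=G\chi_e/\|G\chi_e\|_B$, where $\|v\|_B^2=v\cdot Bv$. Neither $J_e^*$ nor $\pm\psi^e$ depends on $J_e$, and $dJ_e^*/dE=(\chi_e\cdot\psi^e)^{-2}$. Changing variables from $J_e$ to $E$ gives, for $\Phi\ge0$ even in $\psi$,
$$\mathbb E\sum_j(\chi_e\cdot\psi_j)^2\,\Phi(E_j,\psi_j)=\int dE\;\mathbb E\big[\rho(J_e^*)\,\Phi(E,\psi^e)\big]. \tag{11}$$

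Let $x$ be a link spanned by $e$, and let $M_e=\sum_y|A_{xy}(E)|$. Row $x$ of $AG\chi_e=\chi_e$ shows that $\|G\chi_e\|_B\ge1/M_e$. Thus $|\psi^e_y|\le\min(1,M_e|(G\chi_e)_y|)$, and Lemma 1 gives
$$\mathbb E|\psi^e_y|^p\le\mathbb E|\psi^e_y|^{1/4}\le Ce^{-c|x-y|}\qquad(p\ge1). \tag{12}$$
Together with (11), this proves (4). By Minkowski's inequality, it also bounds every moment of $\|\psi^e\|_1$.

Summing (11) over $e$, the mean measure of the pairs $(E_j,w_j)$ is $n\,dE\,\nu_{n,E}(dw)$, where
$$\int\phi\,d\nu_{n,E}=\frac1n\sum_e\mathbb E X_e,\qquad X_e=\rho(J_e^*)\,\phi\big((\mathbf 1\cdot\psi^e)^2\big).$$
Each moment of $\nu_{n,E}$ is bounded uniformly in $n$.

**Lemma 2.** *For Lipschitz $\phi$, the functions $E\mapsto\int\phi\,d\nu_{n,E}$ are locally Hölder continuous, uniformly in $n$, and converge locally uniformly as $n\to\infty$.*

*Proof.* Let a superscript $L$ refer to the open subchain of sites within distance $L$ of $e$. Put $v=G\chi_e$ and $v^L=G^L\chi_e$, extended by zero. Then
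$$v-v^L=-\sum_f(J_f-E)(\chi_f\cdot v^L)\,G\chi_f,$$
where $f$ runs over the bonds that jump over an end site of the subchain. By Lemma 1 and Hölder's inequality, the quantity $\Delta=\|v-v^L\|_1+\sum_f|\chi_f\cdot v^L|$ satisfies $\mathbb E\Delta^{1/6}\le Ce^{-cL}$.

The normalisations of $v$ and $v^L$ differ by at most $C\Delta$. Hence
$$\|\psi^e-\psi^{e,L}\|_1\le CM_e(1+\|\psi^{e,L}\|_1)\,\Delta.$$
By (2), the map $g\mapsto\rho(J_e-1/g)$ is Lipschitz with constant $C(1+J_e^2)$. So $|X_e-X_e^L|$ is at most $\min(1,\Delta)$ times a variable with bounded moments, and
$$\mathbb E|X_e-X^L_e|\le Ce^{-cL}.$$
For fixed $L$, the average $n^{-1}\sum_e\mathbb EX^L_e$ converges by translation invariance. This proves convergence.

Next regard $X_e^L$ as a function of the $O(L)$ variables $J_f-E$. Its only other dependence on $E$ is a shift in the argument of $\rho$. When $E$ changes by $\delta$, the law of these variables changes by at most $CL\delta$ in total variation. By the Cauchy–Schwarz inequality, $\mathbb EX_e$ changes by at most $C(e^{-cL}+\sqrt{L\delta})$. Taking $L$ of order $\log(1/\delta)$ gives $C\delta^{1/3}$. ∎

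The measures $\nu_{n,E}$ thus have a weak limit. Let $d(E)$ be its mass and $\beta(E)$ its first moment. Since $\sum_jw_j=\mathbf 1\cdot B^{-1}\mathbf 1\le n$, we have $\int\beta\le1$. The parameters in (3) are
$$\nu=\frac1{d_0}\lim_{n\to\infty}\nu_{n,E_0},\qquad \alpha=\frac1{d_0}\,\mathrm{PV}\!\!\int\frac{\beta(E)\,dE}{E-E_0}. \tag{13}$$
For a link, $J^*_x=\omega_x-1/G_{xx}$ is tight, uniformly in $n$ and $x$, by Schur's formula and (9). Hence $d>0$ everywhere if $\rho>0$ everywhere.

A mode of very small weight hardly notices the loop, so such modes weaken the repulsion. The next estimate shows that they are too rare to change its exponent.

**Lemma 3.** *For every $0<\kappa<\frac12$ and $t>0$,*
$$\mathbb E\,\#\{j:E_j\in I,\ w_j\le t\}\le C_\kappa t^\kappa n|I|,\qquad \nu([0,t])\le C_\kappa t^\kappa . \tag{14}$$

*Proof.* Fix $E$ and a link $x$. Let $\hat A$ be $A(E)$ with row and column $x$ deleted, and let $a$ be the off-diagonal part of that column. Only its entries with $0<|y-x|<r$ can be nonzero. Schur's formula gives
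$$\mathbf 1\cdot\psi^x/\psi^x_x=1-\eta\cdot a,$$
where $\eta$ is the restriction of $\hat A^{-1}\mathbf 1$ to these links. We claim that
$$\mathbb P(|1-\eta\cdot a|\le\tau)\le C\tau. \tag{15}$$
We may assume $\tau\le\frac12$. The event is then empty if $r=1$ or $\eta=0$.

The point is that $a$ can be varied freely with $\hat A$ fixed. For each such $y$, let $e_y$ be the bond spanning the links from $y$ to $x$ inclusive. Let $e'_y$ span the same links except $x$. Put
$$t_y=J_{e_y}-E,\qquad \sigma_y=J_{e_y}+J_{e_y'}-2E.$$
The matrix $\hat A$ depends on these two bonds only through $\sigma_y$. Moreover $a=Tt+a^0$, where $T$ is a fixed triangular matrix with unit diagonal, and $a^0$ involves only bonds that span $x$ and links on both sides of it.

By (2), the joint density of $(t,\sigma)$ is at most $Ce^{-c|t|-c|\sigma|}$. For small $c'>0$ we have $e^{-c|t|}\le e^{c'|a^0|}e^{-c'|a|}$ and $\mathbb Ee^{c'|a^0|}\le C$. With $\sigma$ and the other bonds fixed, the event in (15) confines $a$ to a slab of width $2\tau/|\eta|$, at distance at least $1/(2|\eta|)$ from the origin. The integral of $e^{-c'|a|}$ over this slab is at most
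$$C\tau|\eta|^{-1}e^{-c'/(4|\eta|)}\le C\tau .$$
Integrating over the remaining variables proves (15).

Suppose now that $w_j\le t$ and $\|\psi_j\|_1\le M$. Since $\sum_x\psi_{j,x}^2\ge1/S$, the links with $|\psi_{j,x}|\ge1/(2SM)$ contribute at least $1/(2S)$ to this sum. Each of them satisfies $|\mathbf 1\cdot\psi_j|\le2SM\sqrt t\,|\psi_{j,x}|$. By (11) and (15), the mean number of such $j$ with $E_j\in I$ is at most $CM\sqrt t\,n|I|$.

By (11) and (12), the mean number with $\|\psi_j\|_1>M$ is at most $C_pM^{-p}n|I|$ for every $p$. Choosing $M=t^{-1/(2p+2)}$ gives the first bound in (14). The second follows from Lemma 2 on shrinking $I$ to $E_0$. ∎

*The limit of a long chain.* The limit in (3) exists almost surely, because $\sum_{1<|\xi_j|\le R}w_j/\xi_j$ is an $L^2$-bounded martingale in $R$ and $\sum_j w_j/(1+\xi_j^2)<\infty$. A bounded shift of the cutoff does not change the limit, so $F_\Lambda$ is stationary. Its characteristic function at a real point is
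$$\mathbb Ee^{itF_\Lambda(s)}=\exp\Big[|\Lambda|\Big(it\alpha-\pi|t|\int w\,d\nu\Big)\Big], \tag{16}$$
which is that of a Cauchy law (compare Ref. [14]).

For the open chain or the ring of length $N$, write $z=E_0+\zeta/(Nd_0)$ and $u=G(z)\mathbf 1$. Define
$$F_N(\zeta)=\frac{Z(z)}{Nd_0},\qquad Q_{N,\Lambda}(\zeta)=\frac1{(Nd_0)^2}\sum_{e\text{ placed in }\Lambda}(\chi_e\cdot u)^2 .$$
The poles of $F_N$ are the unfolded $E_j$, with weights $w_j$. At a resonance $s$ of the ring, the profile gives $\Lambda$ the mass $Q_{N,\Lambda}(s)/F_N'(s)$. We pass to the limit in three steps.

(i) *Independent pieces.* Cut the system into $m=\lfloor N^{1/10}\rfloor$ nearly equal open chains, by deleting the bonds that jump over the dividing sites. Give the unfolded eigenvalues of the $k$th piece the position $\theta=k/m$. By Lemma 2, the mean measure of the resulting triples $(\xi,w,\theta)$ tends to $d\xi\,\nu(dw)\,d\theta$. By (10), the mean number of pairs in a bounded window that come from the same piece is $O(1/m)$. Since the pieces are independent, the triples converge in law to $\Pi$.

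Let $F^0_{N,\Lambda}(\zeta)$ be the sum of $w/(\xi-\zeta)$ over the triples with $\theta\in\Lambda$. We must control the terms with $|\xi|>R$. For bounded $\zeta$, replacing them by $w/\xi$ costs $O(1/R)+o(1)$ in $L^1$.

The mean of $\sum_{|\xi|>R}w/\xi$ tends to $\alpha|\Lambda|$. This follows from (13), using the uniform Hölder continuity near $E_0$, the locally uniform convergence elsewhere, and $\sum_j w_j\le n$ at infinity. For the fluctuations we split this sum into three parts.

- The terms with $|E_j-E_0|>1$ contribute $O(1/m)$ per piece, deterministically. Their total variance is $O(1/m)$.
- Of the others, those with $w>m^{1/4}$ have total $L^1$ norm $O(m^{-1/4}\log N)$.
- The rest have second moment at most $C/(mR)+Cm^{1/2}(\log N)^2/m^2$ per piece. The first term is the diagonal part. The second follows from (10), on writing $\min(1,1/|\xi|)$, cut off at $|\xi|=Nd_0$, as a superposition of indicators of nested intervals. The total variance is at most $C/R+o(1)$.

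Let $N\to\infty$ and then $R\to\infty$. We obtain $F^0_{N,\Lambda}\to F_\Lambda$ in law, locally uniformly off the real axis, and jointly for all intervals $\Lambda$ with rational ends.

(ii) *Restoring the deleted bonds.* Fix a non-real $\zeta$. Let $G^0$ refer to the cut system, and put $u^0=G^0\mathbf 1$. Summing over the $O(m)$ deleted bonds,
$$\|u-u^0\|_1\le\sum_f|J_f-z|\,\|G\chi_f\|_1\,\|G^0\chi_f\|_1 .$$
Lemma 1 gives $\mathbb E\|u-u^0\|_1^{1/6}\le Cm$. Hence $\|u-u^0\|_1=o(N)$ in probability, and in the same way $\sum_f|\chi_f\cdot u^0|=o(N)$.

On each piece, the sum of $(\chi_e\cdot u^0)^2$ over its bonds is the derivative of its function $Z$. The sum of the absolute values is $\sum_j w_j/|E_j-z|^2$, which has mean $O(N^2/m)$. Therefore $\|u^0\|_2=O(N)$ in probability, and the pieces containing the ends of $\Lambda$ are negligible. It follows that, in probability,
$$F_N(\zeta)-F^0_{N,[0,1]}(\zeta)\to0,\qquad Q_{N,\Lambda}(\zeta)-(F^0_{N,\Lambda})'(\zeta)\to0 .$$

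(iii) *Passing to the real axis.* By (10) and (14), the inverse of the smallest gap and the inverse of the smallest weight among the poles of $F_N$ in $[-R,R]$ are tight. Given any subsequence, pass to a further one and apply Skorokhod's representation. We may then assume that these variables stay bounded for each integer $R$. We may also assume that $F_N\to F$ and $Q_{N,\Lambda}\to F'_\Lambda$ almost surely, on a countable dense set of non-real points.

The functions $F_N$ map the upper half-plane into itself, so their convergence implies vague convergence of the measures $\sum_j w_j\delta_{\xi_j}$. Since poles can neither merge nor lose their weight, the poles and weights of $F_N$ converge one by one to those of $F$. For the open chain this completes the proof of Theorem 1(a).

On a compact set avoiding the poles of $F$, the sum of $w_j/|\xi_j-\zeta|^2$ over the poles of $F_N$ is eventually at most $C\,\mathrm{Im}F_N(i)$. Hence $Q_{N,\Lambda}$ and $F_N$ are bounded there. By Vitali's theorem,
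$$F_N\to F,\qquad Q_{N,\Lambda}\to F'_\Lambda\qquad\text{locally uniformly on }\mathbb C\setminus\{\xi_j\}. \tag{17}$$
The unique zero between two consecutive poles therefore converges. Its profile gives $\Lambda$ the limiting mass $F'_\Lambda(s)/F'(s)$. This proves the convergence statements in Theorems 1(b) and 2.

*Hot spots and level repulsion.* We use Mecke's formula [15]: the mean of $\sum_{x\in\Pi}\Phi(x,\Pi\setminus x)$ equals the integral of $\mathbb E\,\Phi(x,\Pi)$ against the intensity measure.

If a point $(\xi,w,\theta)$ is added to $\Pi$, the new zeros are the solutions of
$$\xi=h(s):=s-w/F(s).$$
At such a zero the added pole has the share
$$\frac{F^2/w}{F^2/w+F'}=\frac1{h'(s)} .$$
Changing variables from $\xi$ to $s$, we obtain for $\Phi\ge0$
$$\mathbb E\sum_{s\in\mathcal R}\sum_jp_j(s)\,\Phi(s,\Pi\setminus j,w_j,\theta_j)=\int ds\,\nu(dw)\,d\theta\;\mathbb E\,\Phi(s,\Pi,w,\theta). \tag{18}$$

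Since $\sum_jp_j=1$, the process $\mathcal R$ has unit intensity. Equation (18) also says that, seen from a typical zero, the poles left after a size-biased removal form the Poisson process $\Pi$. Their shares are proportional to $w_j/\xi_j^2$. These numbers form a Poisson process in which the mean number of points above $t$ is $2t^{-1/2}\int\sqrt w\,d\nu$. Their positions $\theta_j$ are independent and uniform. This completes the proof of Theorem 2.

The same description shows that $F'(0)$ is stable of index $\frac12$. By (14), (16) and (18), for $0<\kappa<\frac12$,
$$\mathbb E\sum_{s\in\mathcal R\cap[0,\epsilon]}F'(s)^\kappa=\epsilon\int\nu(dw)\,\mathbb E\big(F'(0)+F(0)^2/w\big)^\kappa\le C\epsilon . \tag{19}$$

We turn to (5). Three poles in $[0,\epsilon]$ force two zeros there, which gives the lower bound.

For the upper bound, let $s_1<s_2$ be consecutive zeros in $[0,\epsilon]$, and let $(\xi_0,w_0)$ be the pole between them. Let $\hat F$ be $F$ with the poles in $I^+=[-\epsilon,2\epsilon]$ removed. It is independent of those poles, and it equals $F$ when there are none. The mean of a nonnegative functional of $\hat F$ is therefore at most $e^{3\epsilon}$ times its mean for $F$. There are three cases.

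- *Three or more poles in $I^+$.* This has probability $O(\epsilon^3)$.
- *Two poles in $I^+$.* Both lie to the right of $s_1$, or both lie to the left of $s_2$. The equation $F=0$ at that zero gives $w_0+w_1\le2\epsilon Y$, where $Y=\max(|\hat F(0)|,|\hat F(\epsilon)|)$. By (16), $\mathbb EY^{2\kappa}\le C$. By (14), applied to both weights, this case has probability at most $C\epsilon^{2+2\kappa}$.
- *One pole in $I^+$.* Then $\hat F(s_1)<0<\hat F(s_2)$ and $\hat F(s_2)-\hat F(s_1)\ge4w_0/\epsilon$. The derivative $\hat F'$ varies by a factor of at most $4$ on $[0,\epsilon]$. So $\hat F$ has a zero $s_0$ there with $w_0\le\epsilon^2\hat F'(s_0)$. By (14) and (19), this case has probability at most $C\epsilon\cdot\epsilon^{2\kappa}\cdot\epsilon$.

Taking $\kappa$ close to $\frac12$ completes the proof of Theorem 1.

*Networks of chains.* It remains to prove Theorem 3. Choose a basis of the cycle space of $\Gamma$, of dimension $g$, and let $c_a\in\mathbb R^g$ list the coefficients of edge $a$ in the basis cycles. The voltage law is $\sum_a(\mathbf 1_a\cdot u)\,c_a=0$, where $\mathbf 1_a$ is the indicator of the links of chain $a$.

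The resonances are thus the eigenvalues of the disjoint chains compressed to a subspace of codimension $g$. By Jacobi's identity for complementary minors, the unfolded resonances are the zeros of
$$D(\zeta)=\prod_j(\xi_j-\zeta)\,\det\mathcal F(\zeta),\qquad \mathcal F=\sum_aF_a\,c_ac_a^T. \tag{20}$$
Here $F_a$ is the function $Z/(Nd_0)$ of chain $a$. In a window $|\zeta|<R$ we keep only the factors with $|\xi_j|<R$.

By (17), rescaled, the $F_a$ and their poles converge. The limits are the functions (3) for disjoint intervals of lengths $\ell_a$. The residues of $\mathcal F$ have rank at most one, so $D$ is analytic in the window. It has no non-real zeros, because $\mathrm{Im}\,\mathcal F$ is definite off the real axis. The maximum principle and Hurwitz's theorem now give convergence of the zeros. For a tree $g=0$, and the limit is Poissonian.

The cycle space is a direct sum over the blocks, and $c_a=0$ for a bridge. The limit is therefore an independent superposition of a Poisson process from the bridges and one stationary process for each block. By interlacing, the numbers of zeros and poles of a block in any interval differ by at most $g$, so its intensity is $\sum_{a\in\Gamma_k}\ell_a$. Equation (7) follows once we show that $\mathbb E\,n_\epsilon(n_\epsilon-1)=o(\epsilon^2)$ for a single block.

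Adding a pole $(\xi,w)$ on edge $a$ of the block multiplies $D$ by $\xi-h(\zeta)$, where now
$$h(\zeta)=\zeta-w\,c_a\cdot\mathcal F(\zeta)^{-1}c_a .$$
This function increases between its poles, which are simple and are zeros of $D$. Only for countably many $\xi$ does the added pole become a zero, or raise the multiplicity of an existing zero. By Mecke's formula, almost surely no point of $\Pi$ does either.

Since $\mathcal F'>0$, the multiplicity of a zero $s$ is $\dim\ker\mathcal F(s)$. Removing a pole from an edge whose $c_a$ is not orthogonal to this kernel lowers the dimension by exactly one. A multiple zero would thus be an existing zero raised by that pole, so all zeros are simple.

Let $v$ span the kernel at $s$. For a pole $j$ on edge $a$ put
$$p_j(s)=\frac{w_j\,(c_a\cdot v)^2}{(\xi_j-s)^2\;v\cdot\mathcal F'(s)v}.$$
Again $\sum_jp_j=1$. If $p_j>0$, then in terms of the configuration without $j$ we have $\xi_j=h(s)$, $v\propto\mathcal F(s)^{-1}c_a$ and $p_j=1/h'(s)$. So (18) holds for the block, with $\theta$ restricted to its intervals.

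For two edges $a,a'$ of the block, $c_{a'}\cdot\mathcal F^{-1}c_a$ is a rational function of the values $F_{a''}(s)$. It does not vanish identically. Indeed, set these values equal to $1$ on a simple cycle through $a$ and $a'$, and let the others tend to $+\infty$. The function then tends to $\pm1$ divided by the length of the cycle.

At fixed $s$ the values are independent Cauchy variables, by (16), so this function is almost surely nonzero. By (18), almost surely every zero has $c_{a'}\cdot v\ne0$ for all $a'$. Every zero is therefore a pole of $h$, whichever edge is chosen. After a pole is added, the zeros are exactly the solutions of $h=\xi$.

Applying (18) once more,
$$\mathbb E\,n_\epsilon(n_\epsilon-1)=\int_0^\epsilon ds\int\nu(dw)\,d\theta\;\mathbb E\,\#\{t\in[0,\epsilon]:t\ne s,\ h(t)=h(s)\}.$$
Any two solutions of $h=\xi$ are separated by a zero of $D$. The count is thus at most the number of zeros $s'\in[0,\epsilon]$ for which $h$ fails to be injective on $[s'-\epsilon,s'+\epsilon]$. Such zeros form a stationary process. Its intensity tends to zero with $\epsilon$ by dominated convergence, because a meromorphic function is injective near a simple pole. The right side is therefore $o(\epsilon^2)$.

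This proves (7). If $\Gamma$ has a cycle, the right side of (7) is less than one, so the limit is not Poissonian. The proof of Theorem 3 is complete.

---

[1] S. A. Molchanov, Commun. Math. Phys. **78**, 429 (1981); N. Minami, *ibid.* **177**, 709 (1996).

[2] B. Brodie and P. D. Hislop, arXiv:2008.13167; J. Fan and G. Zou, arXiv:2609.23389.

[3] Th. Jonckheere and J. M. Luck, J. Phys. A **31**, 3687 (1998).

[4] Y. V. Fyodorov, J. Phys. A **32**, 7429 (1999).

[5] Y. V. Fyodorov, JETP Lett. **70**, 743 (1999).

[6] J. Stäring, B. Mehlig, Y. V. Fyodorov and J. M. Luck, arXiv:cond-mat/0301127.

[7] P. Šeba, Phys. Rev. Lett. **64**, 1855 (1990); E. Bogomolny, U. Gerland and C. Schmit, Phys. Rev. E **63**, 036206 (2001).

[8] M. Aizenman, M. Shamis and S. Warzel, Ann. Henri Poincaré **16**, 1969 (2015); arXiv:1405.3951.

[9] J. Dubail, T. Botzung, J. Schachenmayer, G. Pupillo and D. Hagenmüller, arXiv:2105.08444; T. Botzung *et al.*, Phys. Rev. B **102**, 144202 (2020).

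[10] J. Pitman and M. Yor, Ann. Probab. **25**, 855 (1997).

[11] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993); M. Aizenman, J. H. Schenker, R. M. Friedrich and D. Hundertmark, *ibid.* **224**, 219 (2001).

[12] B. Simon and T. Spencer, Commun. Math. Phys. **125**, 113 (1989).

[13] J.-M. Combes, F. Germinet and A. Klein, J. Stat. Phys. **135**, 201 (2009).

[14] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

[15] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Chap. 4.
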